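# The Sobolev regions of Small-Time Local Controllability for two-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-input control-affine system may be small-time locally controllable for some norms $W^{m,p}\times W^{m',p'}$ on its controls and not for others. We ask which sets of norms can occur. For analytic systems and controls with zero boundary values, they are exactly the $G_\delta$ sets that are stable under weakening of the norms. Each such set is realized, with or without boundary conditions, within a single two-parameter family of polynomial systems on $\mathbb R^{33}$. Each bounded one is also realized by a system with a positive definite quadratic drift.

The proof rests on an exact criterion: for irrational parameters, the controllability of our family is equivalent to a simultaneous Diophantine approximation property whose exponents are given by the two norms.

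## 1 Introduction

### 1.1 Definitions

Let $f=(f_0,f_1,f_2)$ be analytic vector fields near $0\in\mathbb R^d$ with $f_0(0)=0$. They define the system
$$x'=f_0(x)+uf_1(x)+vf_2(x),\qquad x(0)=0.\tag{1.1}$$
We write $u_0:=u$ and $u_{j+1}(t):=\int_0^tu_j$. For $m\in\mathbb N$ and $p\in[1,\infty]$, we set $\|u\|_{W^{m,p}}:=\sum_{j\le m}\|u^{(j)}\|_{L^p}$. The norm of a pair is the sum of the two norms. The subspace $W_0^{m,p}$ consists of the functions whose derivatives of order $<m$ vanish at both ends, so that $W_0^{0,p}=L^p$.

**Definition 1.1** (see [5, 3]). System (1.1) is *$W^{m,p}\times W^{m',p'}$-STLC* if, for all $T,\varepsilon>0$, the states $x(T)$ reached by controls of norm at most $\varepsilon$ in this space cover a neighborhood of $0$. The *$W_0^{m,p}\times W_0^{m',p'}$-STLC* is defined likewise.

On a bounded interval, the spaces $W^{m,p}$ are totally ordered by inclusion. We label them by
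$$s:=2m+10-\frac1p\ \in\ \mathbb S:=\bigcup_{m\in\mathbb N}[2m+9,\,2m+10],$$
and write $\mathcal W^s$, $\mathcal W^s_0$, $\|\cdot\|_s$. The labeling is one-to-one, and $\mathcal W^s\subset\mathcal W^t$ exactly when $s\ge t$. The constant $10$ only simplifies later formulas. Throughout, $s$ stands for $(m,p)$ and $s'$ for $(m',p')$.

**Definition 1.2** (Regions). We denote by $\mathcal R(f)$, resp. $\mathcal R_0(f)$, the set of $(s,s')\in\mathbb S^2$ for which (1.1) is $\mathcal W^s\times\mathcal W^{s'}$-STLC, resp. $\mathcal W_0^s\times\mathcal W_0^{s'}$-STLC.

Clearly $\mathcal R_0(f)\subset\mathcal R(f)$. Both are *lower sets*: with any point, they contain all the points of $\mathbb S^2$ that are smaller in the componentwise order. Our question is whether they obey any other constraint.

### 1.2 Illustrative examples

**Example 1.3.** For the system $x_1'=u$, $x_2'=v$, $x_3'=x_1^2+x_2^2+\alpha x_1x_2$ of [5], the region is empty if $|\alpha|\le2$ and is $\mathbb S^2$ otherwise. Thus the amplitude of a Lie bracket matters.

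**Example 1.4.** Jakubczyk's system $x_1'=u$, $x_2'=x_1$, $x_3'=x_2^2+x_1^3$ is $L^\infty$-STLC but not $W^{1,\infty}$-STLC [16, 1]. After adding $x_4'=v$, its region is a vertical strip. Thus the norm matters.

These examples suggest that scaling relations draw the boundary of the region, and that amplitudes only select one of a few polygons. This is not the case.

### 1.3 Main results

**Theorem 1.5.** *For $D\subset\mathbb S^2$, the following are equivalent.*

1. *$D$ is a lower set and a $G_\delta$ (a countable intersection of open sets).*
2. *$D=\mathcal R_0(f)$ for some analytic system (1.1).*
3. *$D=\mathcal R_0(f)=\mathcal R(f)$ for some polynomial system on $\mathbb R^{33}$ with $f_1,f_2$ constant.*

**Example 1.6.** There is a polynomial system which is $L^p\times L^{p'}$-STLC when $\frac1p+\frac1{p'}>1$, is not when $\frac1p+\frac1{p'}<1$, and, for conjugate exponents, is so exactly when $\frac1p$ is irrational. By Baire's theorem, no analytic system has the same property with "rational" in place of "irrational".

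**Example 1.7.** There is a polynomial system which is $W^{m,\infty}\times L^\infty$-STLC and $L^\infty\times W^{m,\infty}$-STLC for every $m$, but not $W^{1,1}\times W^{1,1}$-STLC.

**Remark 1.8.** We prove that the $G_\delta$ property is necessary only for $\mathcal R_0(f)$. We do not know whether $\mathcal R(f)$ always has it. This concerns only boundary points, since the interior and the closure of any lower set satisfy point 1.

All these regions come from one family. Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$, and
$$\mathcal D(\alpha,\beta):=\Big\{(s,s')\in\mathbb S^2;\ \liminf_{q\in\mathbb N,\ q\to\infty}\big(q^s\langle q\alpha\rangle+q^{s'}\langle q\beta\rangle\big)=0\Big\}.$$

**Theorem 1.9.** *There is a polynomial system $f^{\alpha,\beta}$ on $\mathbb R^{33}$, with coefficients in $\mathbb Z[\alpha,\beta]$ and $f_1,f_2$ constant, such that, for all irrational $\alpha,\beta$,*
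$$\mathcal R_0(f^{\alpha,\beta})=\mathcal R(f^{\alpha,\beta})=\mathcal D(\alpha,\beta).$$

The quadratic obstruction of [5] rules out controllability in strong norms. Below that level, any bounded picture remains possible.

**Theorem 1.10.** *Let $D\subset\mathbb S^2$ be a bounded $G_\delta$ lower set. For every large enough $k$, there is a polynomial system on $\mathbb R^{2k+21}$ with $\mathcal R_0(f)=\mathcal R(f)=D$ whose equations, up to terms of degree at least three, are linear except for the last one, $z'=u_k^2+v_k^2$.*

The construction also applies to one input. There, the critical value of $s+1$ is the irrationality exponent of a coefficient.

**Corollary 1.11.** *There is a polynomial scalar-input system on $\mathbb R^{27}$, with coefficients in $\mathbb Z[\alpha]$, which for irrational $\alpha$ is $W^{m,p}$-STLC (equivalently, $W_0^{m,p}$-STLC) if and only if*
$$\liminf_{q\to\infty}q^{2m+10-1/p}\langle q\alpha\rangle=0.$$
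*Hence, for irrational $\alpha$, it is STLC in every Sobolev norm exactly when $\alpha$ is a Liouville number. Every lower subset of $\mathbb S$ is its set of controllability exponents for some irrational $\alpha$.*

### 1.4 The strategy

All the coordinates of our system are freely controllable except the last one, $z$. Its derivative is a sum of squares minus one term $\gamma^2$.

A first group of squares forces some ratios of coordinates to follow the curve $\tau\mapsto(e^{\mathrm i\tau},e^{\mathrm i\alpha\tau},e^{\mathrm i\beta\tau})$. It lets $\gamma$ be significant only when $\tau$ is close to $\pi q$, with $q$ an integer.

The other squares cancel the gain unless $u_5$ and $v_5$ oscillate with amplitudes $\langle q\alpha\rangle$ and $\langle q\beta\rangle$, at frequency $q^2$, for a time $1/q$. Such controls have norms of order $q^s\langle q\alpha\rangle$ and $q^{s'}\langle q\beta\rangle$. It then remains to choose $\alpha$ and $\beta$.

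### 1.5 State of the art

Beauchard and Marbach began the systematic study of the role of the norm in [1], where they found the optimal threshold $W^{2k-3,\infty}$ for the drift $\int u_k^2$. Further obstructions and sufficient conditions appear in [2, 3, 4]. We refer to [12] for a survey, which uses the spaces $W_0^{m,\infty}$.

The closest work is Gherdaoui's [5]. It considers the norms $W^{m,p}\times W^{m',p'}$ and proves obstructions under a condition (BC) on the amplitudes of three quadratic brackets. In [3, Proposition 1.21], a quartic amplitude switches a scalar-input system from non-controllability to controllability in all norms.

These results bound the region of a given system, or compute it in examples. To our knowledge, the possible regions had not been described, and no irrational critical exponent was known for an ODE.

Several ideas below are borrowed.

- Lemma 2.1 uses Rubel's observation [15] that a smooth bump and all its affine copies satisfy one algebraic differential equation.
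- Encoding a problem in the sign of a last coordinate is in the spirit of Kawski [8]. Detecting integers with a sine goes back to Richardson [14].
- Lemma 4.2 is an elementary form of tracking by fast oscillations, see [11].
- Prescribing approximation rates through continued fractions goes back to Jarník [7].
- Section 5.3 adapts the time-reversal argument for normal reachability, see Grasse [6].

### 1.6 Structure of the article

Section 2 defines the system. Sections 3 and 4 prove Theorem 1.9. Section 5 proves the other results. Two lemmas are proved in the appendix.

## 2 Requirements for the proof

### 2.1 A nonlinearity that ignores bumps

Let $\psi_0(t):=e^{-1/(1-t^2)}$ for $|t|<1$ and $\psi_0(t):=0$ otherwise. A *train* is a finite sum of functions $A\psi_0((\cdot-t_0)/\ell)$, with $A\in\mathbb R$ and $\ell>0$, whose supports are disjoint. The *weight* of the monomial $U_1^{n_1}\cdots U_4^{n_4}$ is $\sum in_i$.

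**Lemma 2.1.** *There exist an odd integer $n\ge3$, an integer $\nu<4n$ and $\Pi\in\mathbb Z[U_1,\dots,U_4]^{10}$, all of whose monomials have degree $n$ and weight $\nu$, such that:*

1. *$\Pi(\psi''',\psi'',\psi',\psi)\equiv0$ for every train $\psi$;*
2. *for every $k\ge6$, the vectors $V(\varphi):=\int_0^1\Pi(\varphi^{(k-1)},\dots,\varphi^{(k-4)})$, for $\varphi\in C_c^\infty(0,1)$, span $\mathbb R^{10}$.*

This lemma is proved in Appendix A.1.

### 2.2 The system

Fix $k\ge6$, $\sigma\in\{0,1\}$ and irrational $\alpha,\beta$. On $\mathbb R^{2k+21}$, with $w,y\in\mathbb R^{10}$, consider
$$\begin{cases}u_1'=u,\quad v_1'=v,\\ u_{i+1}'=u_i,\quad v_{i+1}'=v_i\qquad(1\le i<k),\\ w'=\Pi(u_1,u_2,u_3,u_4),\quad y'=w,\\ z'=\sigma(u_k^2+v_k^2)+\Phi(y,w,u_5,u_6,v_5,v_6).\end{cases}\tag{2.1}$$
The system $f^{\alpha,\beta}$ is the case $k=6$, $\sigma=0$.

To define $\Phi$, write $y=(\rho,\theta,h,\kappa,\zeta_0,\zeta_1,\zeta_2)\in\mathbb R^4\times\mathbb C^3$. Set $\xi:=\operatorname{Im}\zeta_1$, $\eta:=\operatorname{Im}\zeta_2$ and $(\alpha_0,\alpha_1,\alpha_2):=(1,\alpha,\beta)$. For a polynomial $P(y)$, let $\dot P:=DP(y)w$, which is its derivative along trajectories. Define
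$$\gamma:=\rho^6\theta h\xi^2\eta^2,\qquad g:=\rho^7h\xi^2\eta^2,$$
$$P_1:=\big(\theta^2h^2+\rho^2(\xi^2+\eta^2+\kappa^2)\big)^3-64\rho^{12},\qquad P_2:=\rho^9\theta h\operatorname{Im}\zeta_0,$$
$$Q_j:=\rho^{10}(\rho\dot\zeta_j-\zeta_j\dot\rho)-\mathrm i\alpha_j\rho^9\zeta_j(\rho\dot\theta-\theta\dot\rho),$$
then the sums of squares
$$\mathcal P:=\dot P_1^2+\dot P_2^2+(\rho^{10}\dot\rho\,\theta)^2+\sum_{j=0}^2\Big(|\rho^{10}\dot\rho\,(\zeta_j-\rho)|^2+|Q_j|^2\Big),$$
$$\mathcal S:=(\rho^5\theta^3h\xi\eta)^2(\eta^2u_6^2+\xi^2v_6^2)+4(\rho^6\theta h)^2\Big(\eta^4(\rho^2u_5^2-\xi^2)^2+\xi^4(\rho^2v_5^2-\eta^2)^2\Big),$$
and finally
$$\Phi:=\mathcal P+\dot g^2+2\mathcal S-\gamma^2.$$
The polynomial $\Phi$ has total degree $28$ and is homogeneous of degree $24$ in $(y,w)$.

These formulas are easier to read in normalized variables. Where $\rho\neq0$, put
$$\tau:=\frac\theta\rho,\quad Z_j:=\frac{\zeta_j}\rho,\quad X:=\frac\xi\rho,\quad Y:=\frac\eta\rho,\quad B:=\frac{\theta h}{\rho^2},\quad r:=\Big(B^2+X^2+Y^2+\frac{\kappa^2}{\rho^2}\Big)^{1/2}.$$
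Then, along trajectories,
$$\begin{gathered}\gamma=\tau g=\rho^{12}BX^2Y^2,\qquad P_1=\rho^{12}(r^6-64),\\ P_2=\rho^{12}B\operatorname{Im}Z_0,\qquad Q_j=\rho^{12}(Z_j'-\mathrm i\alpha_jZ_j\tau').\end{gathered}\tag{2.2}$$
Where $\gamma\ne0$,
$$\frac{\mathcal S}{\gamma^2}=\frac{\tau^4u_6^2}{X^2}+4\Big(\frac{u_5^2}{X^2}-1\Big)^2+\frac{\tau^4v_6^2}{Y^2}+4\Big(\frac{v_5^2}{Y^2}-1\Big)^2.\tag{2.3}$$
We also set $X_q:=\sin(\pi q\alpha)$ and $Y_q:=\sin(\pi q\beta)$. Note that $2\langle q\alpha\rangle\le|X_q|\le\pi\langle q\alpha\rangle$, and similarly for $Y_q$.

### 2.3 An interpolation estimate in measure

**Lemma 2.2.** *Let $s\in\mathbb S$, $c>0$ and $\mu\in(0,1)$. There exists $\varepsilon>0$ with the following property. If $T\le1$, $\|u\|_s\le\varepsilon$ on $(0,T)$, $q\in\mathbb N^*$ and $A\ge cq^{-s}$, then the set*
$$E:=\{t\in[0,T];\ |u_6(t)|\le A/q^2,\ |u_5(t)|\ge A/3\}$$
*satisfies $|E\cap I|\le\mu/q$ for every interval $I$ of length at most $1/q$.*

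*Proof.* Let $\delta:=\mu/(48(2m+9))$ and $\varepsilon<c\delta^s/3$. If $q<1/\delta$, then $|u_5|\le\varepsilon<A/3$ and $E$ is empty.

Otherwise, we may assume $I\subset[0,T]$. Cut $I$ into $N:=\lceil\delta q\rceil\le2\delta q$ equal pieces. On a piece $I'$, Taylor's formula gives a polynomial $P$ of degree at most $m+4$ with
$$|u_5-P|\le(Nq)^{-(m+4)}\|u^{(m)}\|_{L^1(I')}.$$
Call $I'$ good if the right-hand side is at most $A/12$.

In a good piece, $E$ is contained in $\{|P|\ge A/4\}$, a union of at most $2m+9$ intervals. On each of them, $u_6'=u_5$ has constant sign and modulus at least $A/6$. Hence $E$ meets each of them in measure at most $12/q^2$. The good pieces thus contribute at most $12(2m+9)N/q^2\le\mu/(2q)$.

There are at most $12A^{-1}(Nq)^{-(m+4)}\|u^{(m)}\|_{L^1(I)}$ other pieces. By Hölder's inequality, their total length is at most
$$12A^{-1}(\delta q^2)^{-(m+5)}q^{\frac1p-1}\varepsilon\le\frac{12\varepsilon}{c\,\delta^{m+5}\,q}.$$
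This is at most $\mu/(2q)$ if $\varepsilon$ is small enough. ∎

## 3 The Diophantine condition is necessary

For a trajectory of (2.1) on $[0,T]$, define
$$\Delta:=\int_0^T(\mathcal P+\dot g^2+\gamma^2).$$

**Proposition 3.1.** *If $(s,s')\notin\mathcal D(\alpha,\beta)$, there exist $T_0,\varepsilon>0$ such that $z(T)\ge\Delta/2$ whenever $T\le T_0$ and $\|u\|_s+\|v\|_{s'}\le\varepsilon$. In particular, (2.1) is not $\mathcal W^s\times\mathcal W^{s'}$-STLC.*

With $G:=\{t\in[0,T];\ \mathcal S<\gamma^2\}$, we have
$$z(T)\ge\Delta-2\int_0^T(\gamma^2-\mathcal S)\ge\Delta-2\int_G\gamma^2.\tag{3.1}$$
If $\Delta=0$, then $\gamma\equiv0$ and we are done. Otherwise, set $\Gamma:=\sqrt{\Delta/(64T)}$ and $\Omega:=\{t\in[0,T];\ |\gamma|>\Gamma\}$.

### 3.1 Quantization of the ratios

**Lemma 3.2.** *There exists $T_0\in(0,1]$, depending only on $\alpha,\beta$, such that, if $T\le T_0$, every connected component $J$ of $\Omega$ has an integer $q\ge1$ for which, on $J$,*
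$$2q\le|\tau|\le4q,\qquad\tfrac23|X_q|\le|X|\le2|X_q|,\qquad\tfrac23|Y_q|\le|Y|\le2|Y_q|.$$

*Proof.* Where $\rho\ne0$, let $F_j:=\rho^{12}(Z_je^{-\mathrm i\alpha_j\tau}-1)$. From (2.2) and the inequality $|Z_j-e^{\mathrm i\alpha_j\tau}|\le|Z_j-1|+|\alpha_j\tau|$, we get
$$|F_j'|\le12|\rho^{10}\dot\rho\,(\zeta_j-\rho)|+12|\alpha_j|\,|\rho^{10}\dot\rho\,\theta|+|Q_j|\le C\sqrt{\mathcal P}.$$
Moreover $|F_j|\le|\rho|^{11}(|\zeta_j|+|\rho|)$, so $F_j$ tends to $0$ at the zeros of $\rho$. We integrate $F_j'$ from the last zero of $\rho$, and $\dot P_1,\dot P_2$ from $0$. The Cauchy–Schwarz inequality gives
$$|F_j|,\ |P_1|,\ |P_2|\le C\sqrt{T\Delta}=\delta\Gamma,\qquad\delta:=8CT,$$
with $C\ge1$ depending only on $\alpha,\beta$.

On $\Omega$, the numbers $\rho,B,X,Y$ are nonzero and $\Gamma<|\gamma|$. Dividing by $\rho^{12}$, we obtain
$$|Z_j-e^{\mathrm i\alpha_j\tau}|,\quad|r^6-64|,\quad|B\operatorname{Im}Z_0|\ \le\ \delta|B|X^2Y^2.\tag{3.2}$$
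If $\delta\le1$, then $r^6\le64+r^5$, so $r\le3$. With $L:=\min(|X|,|Y|)\le3$, (3.2) now gives
$$|Z_j-e^{\mathrm i\alpha_j\tau}|\le81\delta L,\qquad|\operatorname{Im}Z_0|\le27\delta L.$$
Thus $|\sin\tau|\le108\delta L$, and $|\tau-\pi l|\le170\delta L$ for some $l\in\mathbb Z$. Since $X=\operatorname{Im}Z_1$ and $Y=\operatorname{Im}Z_2$, for $\delta$ small enough in terms of $\alpha,\beta$,
$$|\tau-\pi l|\le\tfrac12,\qquad|X-\sin(\pi l\alpha)|\le\tfrac12|X|,\qquad|Y-\sin(\pi l\beta)|\le\tfrac12|Y|.$$
By continuity, $l$ is constant on $J$. As $X\ne0$, we have $l\ne0$. Take $q:=|l|$. ∎

### 3.2 Proof of the drift

*Proof of Proposition 3.1.* Since $\alpha,\beta$ are irrational and $(s,s')\notin\mathcal D(\alpha,\beta)$, there is $c>0$ such that every $q\ge1$ satisfies $|X_q|\ge cq^{-s}$ or $|Y_q|\ge cq^{-s'}$. Choose $\varepsilon$ from Lemma 2.2 with $\mu:=1/512$, for both $s$ and $s'$.

Let $J$ be a component of $\Omega$, with endpoints $t_0<t_1$ and integer $q$. Assume for instance that $A:=|X_q|\ge cq^{-s}$; in the other case, use $v$. On $G\cap J$, (2.3) and Lemma 3.2 give
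$$|u_6|\le|X|/\tau^2\le A/q^2,\qquad|u_5|\ge|X|/\sqrt2\ge A/3.$$
Hence $|G\cap J\cap I|\le\mu/q$ for every interval $I$ of length $1/q$.

On $J$, we have $2q|g|\le|\gamma|\le4q|g|$. Let $\tilde g:=(|g|-\Gamma/(2q))_+$ on $J$. Then
$$q\tilde g\le|\gamma|,\qquad|\tilde g'|\le|\dot g|,\qquad\gamma^2\le32q^2\tilde g^2+8\Gamma^2.$$
As $\gamma(0)=0$, we have $|\gamma(t_0)|=\Gamma$. So $\tilde g$ tends to $0$ at $t_0$, and we extend it by $0$ on $(-\infty,t_0]$. Tile $(-\infty,t_1)$ by intervals $I$ of length $1/q$. On each of them,
$$\sup_I\tilde g^2\le2q\int_I\tilde g^2+\frac2q\int_I\tilde g'^2.$$
Summing over $I$ gives $\int_{G\cap J}q^2\tilde g^2\le2\mu\int_J(\gamma^2+\dot g^2)$.

We now sum over $J$, and use $\gamma^2\le\Gamma^2$ outside $\Omega$:
$$\int_G\gamma^2\le64\mu\Delta+8\Gamma^2T=\frac\Delta4.$$
The conclusion follows from (3.1). ∎

## 4 The Diophantine condition is sufficient

In this section, all controls are smooth and compactly supported. The constants $C$ may depend on $T,k,\alpha,\beta,s,s'$ and on the order of differentiation.

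A control is a *loop* if all the coordinates except $z$ vanish at the final time. Multiplying a control by $\lambda$ multiplies the $u_i,v_i$ by $\lambda$ and $(y,w)$ by $\lambda^n$. Hence multiples of loops are loops.

### 4.1 Elementary moves

By Lemma 2.1, fix $\varphi_1,\dots,\varphi_{10}$ such that the $V_j:=V(\varphi_j)$ form a basis of $\mathbb R^{10}$. For $c\in\mathbb R$ and $\ell\in(0,1]$, the *$j$-move of size $c$* on $[t_0,t_0+\ell]$ is the control
$$u=v=(c\,\ell^{-\nu-1})^{1/n}\,\varphi_j^{(k)}\big((\cdot-t_0)/\ell\big).$$
Its primitives $u_1,\dots,u_k$ are supported in this interval. Since $\nu+1\le4n$,
$$|u_i|\le C|c|^{1/n}\ell^{\,i-4}\quad(i\le k),\qquad\|u\|_{C^M}\le C|c|^{1/n}\ell^{-M-4}.\tag{4.1}$$
Its contribution to $w(t)$ is linear in $c$, is bounded by $C|c|$, and equals $cV_j$ once the move is over.

A *pair* is a $j$-move of size $c$ followed by the translate, by $t_*\ge\ell$, of the $j$-move of size $-c$. It leaves the final value of $w$ unchanged and adds $ct_*V_j$ to that of $y$.

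**Lemma 4.1.** *Assume that there are loops with final value $z<0$, and loops with final value $z>0$, of arbitrarily small duration and $\mathcal W^s\times\mathcal W^{s'}$ norm. Then (2.1) is $\mathcal W_0^s\times\mathcal W_0^{s'}$-STLC.*

*Proof.* We reach a small target $x^*$ at time $3T$.

On $(2T,3T)$, steer the two chains of integrators from $0$ to their targets, with controls depending linearly on $x^*$. Integrating backward from $x^*$ gives a state $(0,0,w^*,y^*,z^*)$ at time $2T$, which tends to $0$ with $x^*$.

On $(T,2T)$, ten moves and ten pairs on fixed disjoint intervals steer $(w,y)$ from $0$ to $(w^*,y^*)$. Their sizes are linear in $(w^*,y^*)$. Their norms and their effect on $z$ therefore tend to $0$ with $x^*$.

On $(0,T)$, the multiples $\lambda\in[0,1]$ of two fixed small loops of opposite signs reach every value of $z$ near $0$. As no equation involves $z$, this concludes the proof. ∎

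### 4.2 Tracking

**Lemma 4.2.** *Let $T\le1$, $y^*\in C_c^\infty((0,T),\mathbb R^{10})$, $\Lambda:=1+\|y^*\|_{C^2}$, and let $N\ge2$ be an integer. There is a loop $(u^N,u^N)$ on $(0,2T)$ whose trajectory satisfies*
$$|y^N-y^*|+|w^N-(y^*)'|\le\frac{C\Lambda}N,\qquad|u_i^N|\le C\Lambda N^{4-i}\ \ (i\le k),\qquad\|u^N\|_{C^M}\le C\Lambda N^{M+4}.$$
*Moreover, $u_1^N,\dots,u_k^N$ vanish at every $t\le T$ such that $y^*$ is constant on $[t-\frac1N,t+\frac1N]$.*

*Proof.* Cut $[0,T]$ into $N$ equal cells. On each cell, decompose the increment of $(y^*)'$ as $\sum c_jV_j$, with $|c_j|\le C\Lambda/N$. Perform the ten corresponding moves one after the other, with $\ell=T/(10N)$.

Then $w^N=(y^*)'$ at the ends of the cells, and the first estimate follows on $[0,T]$. In particular, $w^N(T)=0$ and $|y^N(T)|\le C\Lambda/N$. On $[T,2T]$, ten pairs with the same $\ell$, with $t_*=T/2$ and sizes at most $C\Lambda/N$, bring $y^N$ back to $0$.

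The other estimates come from (4.1). On a cell where $y^*$ is constant, all the sizes vanish. ∎

### 4.3 The oscillating profile

**Lemma 4.3.** *There exists $\phi\in C_c^\infty(0,1)$, orthogonal to all polynomials of degree $<k$, such that $\phi''$ is a train and*
$$\int_0^1\big(\pi^4\phi^2+4(\phi'^2-1)^2\big)\le\frac18.$$

*Proof.* Convolve the tent $(\frac12-\delta-|t-\frac12|)_+$ with a narrow copy of $\psi_0$ of integral one. The second derivative of the result is a train. For $\delta$ small, $4\int_0^1(\phi'^2-1)^2\le1/16$.

The map $\phi\mapsto\frac12(\phi(2\,\cdot)-\phi(2\cdot-1))$ preserves these two properties. It divides $\int\phi^2$ by $4$ and cancels one more moment. It suffices to iterate it. ∎

### 4.4 Loops with negative final value

**Proposition 4.4.** *Let $T\le1$. For every large integer $q$, every integer $N\ge q^2$ and every $\lambda\in(0,1]$, there is a loop on $(0,2T)$ with*
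$$z(2T)\le\lambda^{24n}\Big(-\frac{X_q^4Y_q^4}q+\frac{Cq^{56}}N\Big)+C\sigma q^{20-4k},\tag{4.2}$$
$$\|u\|_s\le C\big(q^s|X_q|+\lambda q^2N^{m+4}\big),\qquad\|v\|_{s'}\le C\big(q^{s'}|Y_q|+\lambda q^2N^{m'+4}\big).\tag{4.3}$$

*Proof. Step 1: an ideal path.* Fix $\vartheta,\rho\in C_c^\infty(0,T)$ with $\vartheta=1$ near $T/2$ and $\rho=1$ near the support of $\vartheta$. Fix $\chi\in C_c^\infty((-2,132),[0,1])$ with $\chi=1$ on $[-1,131]$ and $|\chi'|\le2$.

Set $\tau:=\pi q\vartheta$ and $\chi_q(t):=\chi(q(t-T/2))$. For $q$ large, $\tau=\pi q$ on the support of $\chi_q$. Define
$$y^*:=\rho\cdot\Big(1,\ \tau,\ \frac{\chi_q}{\pi q},\ \sqrt{4-\chi_q^2-\sin^2(\alpha\tau)-\sin^2(\beta\tau)},\ e^{\mathrm i\tau},\ e^{\mathrm i\alpha\tau},\ e^{\mathrm i\beta\tau}\Big).$$
Then $\|y^*\|_{C^2}\le Cq^2$. Along this path, $B=\chi_q$, $r=2$ and $Z_j=e^{\mathrm i\alpha_j\tau}$. Also, $\theta=0$ and $\zeta_j=\rho$ wherever $\rho'\ne0$. By (2.2),
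$$\mathcal P\equiv0,\qquad\gamma=X_q^2Y_q^2\chi_q,\qquad g=\frac\gamma{\pi q}.$$

*Step 2: the oscillation.* Define $u^\sharp,v^\sharp$ through their sixth primitives:
$$(u_6^\sharp,v_6^\sharp)(t):=(X_q,Y_q)\,q^{-2}\sum_{i=0}^{130q-1}\phi\big(q^2(t-T/2)-i\big).$$
By Lemma 4.3, their primitives of order at most $k$ are supported in $J:=[\frac T2,\frac T2+\frac{130}q]$, and $u_4^\sharp$ is a train. By scaling,
$$\|u^\sharp\|_s\le Cq^s|X_q|,\qquad\|v^\sharp\|_{s'}\le Cq^{s'}|Y_q|,\qquad|u_k^\sharp|+|v_k^\sharp|\le Cq^{10-2k}.$$

Let $\Phi^*:=\Phi(y^*,(y^*)',u_5^\sharp,u_6^\sharp,v_5^\sharp,v_6^\sharp)$. It vanishes outside the support of $\chi_q$. On the part of this support outside $J$, whose length is at most $4/q$, (2.3) gives
$$\Phi^*=\dot g^2+15\gamma^2\le16X_q^4Y_q^4.$$
On each period in $J$, (2.3) gives
$$\Phi^*=X_q^4Y_q^4\Big(-1+4\big(\pi^4\phi^2+4(\phi'^2-1)^2\big)\Big),$$
whose mean is at most $-X_q^4Y_q^4/2$. Therefore
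$$\int_0^{2T}\Phi^*\le(64-65)\frac{X_q^4Y_q^4}q.\tag{4.4}$$

*Step 3: the loop.* Apply Lemma 4.2 to $y^*$, and take
$$(u,v):=(u^\sharp+\lambda u^N,\ v^\sharp+\lambda u^N).$$
The path $y^*$ is constant within distance $1/q$ of $J$, so the $u_i^N$ vanish on $J$. By Lemma 2.1, $\Pi(u_1^\sharp,\dots,u_4^\sharp)\equiv0$. Hence $(y,w)=\lambda^n(y^N,w^N)$, and $(u,v)$ is a loop satisfying (4.3).

By homogeneity, along this loop,
$$\Phi=\lambda^{24n}\,\Phi(y^N,w^N,u_5,u_6,v_5,v_6).$$
The arguments on the right are bounded by $Cq^2$, and differ from those of $\Phi^*$ by at most $Cq^2/N$. As $\Phi$ has degree $28$, the two values differ by at most $Cq^{56}/N$.

Finally, $|u_k^N|\le Cq^2N^{4-k}\le Cq^{10-2k}$, so $\int(u_k^2+v_k^2)\le Cq^{20-4k}$. Together with (4.4), this proves (4.2). ∎

**Remark 4.5.** Arbitrarily small loops with $z(2T)>0$ always exist. Take a path $y^*$ whose only nonzero components are $\rho=\theta\not\equiv0$. Along it, $\Phi=\mathcal P\ge(\rho^{11}\rho')^2$. As in Step 3, $\lambda(u^N,u^N)$ gives $z(2T)>0$ for one large $N$ and all $\lambda\in(0,1]$.

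*Proof of Theorem 1.9.* Here $\sigma=0$. Let $(s,s')\in\mathcal D(\alpha,\beta)$. First choose a large $q$ with $q^s|X_q|+q^{s'}|Y_q|$ small. Since $X_qY_q\ne0$, we can then choose $N$ so that the right-hand side of (4.2) is negative. Last, choose $\lambda$ so that the bounds (4.3) are small.

Remark 4.5 and Lemma 4.1 give $\mathcal D(\alpha,\beta)\subset\mathcal R_0$. Proposition 3.1 gives $\mathcal R\subset\mathcal D(\alpha,\beta)$. ∎

## 5 Characterization of the regions

### 5.1 Choice of the parameters

Write $\mathbf 1:=(1,1)$. The next lemma is proved in Appendix A.2.

**Lemma 5.1.** *Let $D\subset\mathbb S^2$ be a nonempty $G_\delta$ lower set. There are sequences $c_i=(a_i,b_i)\in(9,\infty)^2$ and $\varepsilon_i>0$, $i\ge1$, such that:*

1. *every $x\in D$ satisfies $x+\varepsilon_i\mathbf 1\le c_i$ for infinitely many $i$;*
2. *every $x\in\mathbb S^2\setminus D$ satisfies $x\le c_i$ for only finitely many $i$.*

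*If $D$ is bounded, so is $(c_i)$.*

**Proposition 5.2.** *For every $G_\delta$ lower set $D\subset\mathbb S^2$, there are irrational $\alpha,\beta$ with $\mathcal D(\alpha,\beta)=D$. Moreover:*

*(a) for $s\in\mathbb S$, $\liminf q^s\langle q\alpha\rangle=0$ if and only if $(s,9)\in D$;*

*(b) if $D$ is bounded, there is an integer $S$ such that $D\subset[9,S]^2$ and, for each point of $D$, the zero lower limit is attained along integers $q$ with $\langle q\alpha\rangle,\langle q\beta\rangle\ge q^{-S}$.*

*Proof.* We use three classical facts, see [9]. First, the convergents $A_l/B_l$ of $\alpha=[0;r_1,r_2,\dots]$ satisfy
$$\frac1{(r_{l+1}+2)B_l}<|B_l\alpha-A_l|<\frac1{r_{l+1}B_l}.\tag{5.1}$$
Second, a reduced fraction $A/B$ with $|\alpha-A/B|<1/(2B^2)$ is a convergent. Third, $\langle e\sqrt2\rangle\ge1/(4e)$ for all integers $e\ge1$.

If $D=\emptyset$, take $\alpha=\beta=\sqrt2$. Otherwise, apply Lemma 5.1.

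*Construction.* We build by induction the partial quotients of $\alpha$ and nested nondegenerate compact intervals $I_i$, starting from $I_0=[0,1]$. At stage $i$, append partial quotients equal to $1$ until the current denominator $q_i:=B_{l_i}$ exceeds $8$, $i^{1/\varepsilon_i}$ and $1/|I_{i-1}|$. Then set
$$r_{l_i+1}:=\lceil q_i^{a_i-1}\rceil,\qquad\omega_i:=\frac1{\lceil q_i^{b_i}\rceil+\sqrt2}.$$
The interior of $I_{i-1}$ contains a point $\beta_i$ with $q_i\beta_i\in\omega_i+\mathbb Z$. Choose $I_i\subset I_{i-1}$ around $\beta_i$ so short that
$$\tfrac12\langle j\omega_i\rangle\le\langle jq_i\beta\rangle\le2\langle j\omega_i\rangle\qquad\text{for all }\beta\in I_i\text{ and integers }1\le j\le4q_i^{a_i}.\tag{5.2}$$
Take $\beta\in\bigcap I_i$. By (5.1) and (5.2),
$$\tfrac14q_i^{-a_i}\le\langle q_i\alpha\rangle\le q_i^{-a_i},\qquad\tfrac18q_i^{-b_i}\le\langle q_i\beta\rangle\le2q_i^{-b_i}.\tag{5.3}$$
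In particular, $\alpha$ and $\beta$ are irrational.

*The inclusion $D\subset\mathcal D(\alpha,\beta)$.* Let $(s,s')\in D$. For infinitely many $i$, Lemma 5.1 and (5.3) give
$$q_i^s\langle q_i\alpha\rangle+q_i^{s'}\langle q_i\beta\rangle\le3q_i^{-\varepsilon_i}\le3/i.$$
This also proves (b), with any integer $S\ge1+\sup_i\max(a_i,b_i)$.

*The converse inclusion.* Suppose that $q\ge5$ and $q^s\langle q\alpha\rangle<1/8$. The fraction with denominator $q$ nearest to $\alpha$ then reduces to a convergent. Thus $q=jB_l$ and $\langle q\alpha\rangle=j|B_l\alpha-A_l|$ for some $j$ and $l$.

If $r_{l+1}=1$, (5.1) gives $\langle q\alpha\rangle>1/(3q)$, which is impossible. Hence $q=jq_i$ for some $i$, and (5.3) yields
$$j\le4q_i^{a_i},\qquad s<a_i.$$
Each $i$ accounts for finitely many $q$. So if $\liminf q^s\langle q\alpha\rangle=0$, then $(s,9)\le c_i$ for infinitely many $i$, and $(s,9)\in D$. With the first inclusion, this proves (a).

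Suppose in addition that $q^{s'}\langle q\beta\rangle<1/8$. Let $e$ be the integer nearest to $j\omega_i$. If $e\ge1$, then $e\le2j\omega_i$ and
$$\langle j\omega_i\rangle=\omega_i\big|j-e\lceil q_i^{b_i}\rceil-e\sqrt2\big|\ge\frac{\omega_i}{4e}\ge\frac1{8j}.$$
By (5.2), $\langle q\beta\rangle\ge1/(16q)$, which is impossible. Hence $e=0$ and $\langle q\beta\rangle\ge\omega_i/2\ge q_i^{-b_i}/8$, so that $s'<b_i$.

Every point of $\mathcal D(\alpha,\beta)$ thus lies below $c_i$ for infinitely many $i$, and belongs to $D$. ∎

### 5.2 Quadratic drifts and scalar inputs

*Proof of Theorem 1.10.* Take $\alpha,\beta,S$ from Proposition 5.2. The integer
$$E:=24n(S+5)(8S+58)+8S+1$$
does not depend on $k$. Consider (2.1) with $\sigma=1$ and $4k>E+20$. Proposition 3.1 gives $\mathcal R\subset D$.

Let $(s,s')\in D$, so that $m,m'\le S$. Apply Proposition 4.4 along the integers $q$ given by (b), with
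$$N:=q^{8S+58},\qquad\lambda:=N^{-S-5}.$$
The bounds (4.3) tend to $0$. Since $X_q^4Y_q^4\ge q^{-8S}$, (4.2) gives, for large $q$,
$$z(2T)\le-\tfrac12q^{-E}+Cq^{20-4k}<0.$$
Remark 4.5 and Lemma 4.1 give $D\subset\mathcal R_0$. ∎

**Remark 5.3.** These systems satisfy the hypothesis of the main theorem of [5] for all $m\ge2k$. For such $m$, that hypothesis involves only brackets containing at most two control fields, whose values at $0$ depend only on the $2$-jet of $f_0$. In the notation of [5], $f_{W_k^1}(0)=f_{W_k^2}(0)=2e_z$, $f_{C_{2k-1}}(0)=0$, and the coordinate $z$ vanishes on $\mathcal N_k^m(f)(0)$.

*Proof of Corollary 1.11.* In $f^{\alpha,\alpha}$, replace $v_5,v_6$ by $u_5,u_6$ and delete the chain of the $v_i$. The trajectories of this system on $\mathbb R^{27}$ are those of $f^{\alpha,\alpha}$ with $v=u$. Proposition 3.1 with $s'=s$ gives the necessity of the condition.

When $\beta=\alpha$, all the moves and loops of Section 4 satisfy $v=u$. The final stage of Lemma 4.1 can also use the same control for both chains. This gives the sufficiency.

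A lower subset $L$ of $\mathbb S$ is open or closed. The last claim therefore follows from Proposition 5.2(a) with $D=L\times\mathbb S$. ∎

### 5.3 The region $\mathcal R_0$ is a $G_\delta$

Theorem 1.9 and Proposition 5.2 prove $1\Rightarrow3$ in Theorem 1.5, and $3\Rightarrow2$ is immediate. The following statement completes the proof.

**Proposition 5.4.** *For every analytic system (1.1), $\mathcal R_0(f)$ is a $G_\delta$.*

*Proof.* Let $U_{T,\varepsilon}$ be the set of $(s,s')$ for which controls of norm at most $3\varepsilon$ in $\mathcal W_0^s\times\mathcal W_0^{s'}$ reach a neighborhood of $0$ at time $3T$. Since one can wait at the equilibrium, $\mathcal R_0(f)=\bigcap_NU_{1/N,1/N}$. It suffices to show that each $(s,s')\in\mathcal R_0(f)$ is interior to each $U_{T,\varepsilon}$ in $\mathbb S^2$.

*Step 1: a regular control.* For $c\in L^1((2T,3T),\mathbb R^2)$, let $\Psi(x^*,c)$ be the state at time $2T$ of the trajectory driven by $c$ which ends at $x^*$ at time $3T$. This map is analytic near $(0,0)$.

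Controllability implies the Lie algebra rank condition at $0$ [13]. We apply Krener's construction [10] to the time-reversed system. It gives values $c_1,\dots,c_d\in\{(0,0),(1,0),(0,1)\}$ and an arbitrarily small $t\in(0,\infty)^d$ at which $t\mapsto\Psi(0,c^t)$ has rank $d$. Here $c^t$ takes the values $c_i$ on consecutive intervals of lengths $t_i$ starting at time $2T$, and vanishes afterwards.

The map $t\mapsto c^t$ is Lipschitz with values in $L^1$. Hence the partial derivatives of $t\mapsto\Psi(0,c^t)$ belong to the range of $D_c\Psi(0,c^t)$, a closed subspace of $\mathbb R^d$. So this differential is onto.

By density, there are $\bar c,\chi_1,\dots,\chi_d\in C_c^\infty((2T,3T),\mathbb R^2)$, with $\bar c$ small in $L^1$, such that
$$\det\big(D_c\Psi(0,\lambda\bar c)\chi_i\big)_{1\le i\le d}\ne0$$
for $\lambda=1$. By analyticity in $\lambda\in[0,1]$, this also holds for arbitrarily small $\lambda>0$. Fix such a $\lambda$ so small that $c^0:=\lambda\bar c$ has norm less than $\varepsilon$, and that $x^0:=\Psi(0,c^0)$ is reached in time $T$ by a control of norm at most $\varepsilon$ in $\mathcal W_0^s\times\mathcal W_0^{s'}$.

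*Step 2: smoothing.* Place the latter control on $[T,2T]$, extend it by zero, and convolve it with a nonnegative mollifier supported in $(-\delta,0)$. Thanks to the boundary conditions, the result $c^\delta\in C_c^\infty((0,2T),\mathbb R^2)$ has norm at most $\varepsilon$. It converges in $L^1$ as $\delta\to0$, so the state $x^\delta$ that it reaches at time $2T$ tends to $x^0$.

By the implicit function theorem, for one small $\delta$ and all $x^*$ in a small closed ball around $0$, the equation
$$\Psi\Big(x^*,\ c^0+\sum\mu_i\chi_i\Big)=x^\delta$$
has a small solution $\mu(x^*)$, continuous in $x^*$. The control $c^\delta+c^0+\sum\mu_i(x^*)\chi_i$ steers $0$ to $x^*$ and has norm at most $2\varepsilon$.

These controls form a compact subset of a finite-dimensional space of test functions. On such a set, the $W^{m,p}\times W^{m',p'}$ norm is continuous in $(1/p,1/p')\in[0,1]^2$, uniformly in the control. It therefore stays below $3\varepsilon$ for exponents near $(s,s')$. ∎

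## A Postponed proofs

### A.1 Proof of Lemma 2.1

On $(-1,1)\setminus\{0\}$, the quotients $\psi_0\psi_0''/\psi_0'^2$ and $\psi_0^2\psi_0'''/\psi_0'^3$ belong to $\mathbb Q(t)$. They therefore satisfy a relation $R_0=0$, with $R_0$ a nonzero integer polynomial in two variables. For a large odd integer $n_0$,
$$R:=U_3^{n_0}\,R_0\Big(\frac{U_4U_2}{U_3^2},\frac{U_4^2U_1}{U_3^3}\Big)$$
is a nonzero polynomial whose monomials have degree $n_0$ and weight $3n_0$.

By continuity and since $R(0)=0$, we have $R(\psi_0''',\psi_0'',\psi_0',\psi_0)\equiv0$ on $\mathbb R$. By the two homogeneities, the same holds for every train. Set
$$\Pi_j:=R\,U_1^{j+1}U_2^{21-2j}U_3^j,\qquad1\le j\le10.$$
Then $n=n_0+22$, $\nu=3n_0+43<4n$, and point 1 holds.

If point 2 fails, some nontrivial linear combination $P$ of the $\Pi_j$ satisfies
$$\int_0^1P(\varphi^{(k-1)},\dots,\varphi^{(k-4)})=0\qquad\text{for all }\varphi\in C_c^\infty(0,1).$$
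Differentiate this identity twice in the direction $N^{1-k}\chi(t)\sin(Nt)$, with $\chi\in C_c^\infty(0,1)$, and let $N\to\infty$. We get
$$\int_0^1\chi^2\,(\partial_1^2P)(\varphi^{(k-1)},\dots,\varphi^{(k-4)})=0.$$
As $\chi$ and $\varphi$ are arbitrary, $\partial_1^2P=0$. This is impossible, since $P$ is nonzero and divisible by $U_1^2$. ∎

### A.2 Proof of Lemma 5.1

We use the sup norm on $\mathbb R^2$, and write $x\ll x'$ when both coordinates of $x$ are strictly smaller than those of $x'$. Let $M$ be the set of $x\in D$ such that no $x'\in D$ satisfies $x\ll x'$. We build countably many families of pairs $(c,\varepsilon)$, and then enumerate their disjoint union.

*Family $0$.* It consists of the pairs $(c,1/l)$, where $l\in\mathbb N^*$ and $c\in\mathbb Q^2\cap(9,\infty)^2$ lies below some point of $D$. It ensures point 1 on $D\setminus M$. No point of $\mathbb S^2\setminus D$ lies below any of its corners $c$.

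*Family $j\ge1$.* Write $\mathbb S^2\setminus D$ as an increasing union of compact sets $L_j$. The set $K_j:=L_j+[0,\infty)^2$ is closed, upward stable and disjoint from $D$. For $x\in M$, let
$$\varepsilon(x):=\tfrac13\min\big(\operatorname{dist}(x,K_j),\,1/|x|\big)>0.$$
For each $l\in\mathbb N$, the set $\{x\in M;\ 2^{-l-1}<\varepsilon(x)\le2^{-l}\}$ is bounded. Choose a finite $2^{-l-1}$-net in it. Family $j$ consists of the pairs $(x+2\varepsilon(x)\mathbf 1,\ \varepsilon(x))$, for $x$ in these nets. Its corners lie outside $K_j$.

For every $x'\in M$, each family $j\ge1$ contains a pair with $x'+\varepsilon\mathbf 1\le c$. This proves point 1. The corners are bounded if $D$ is.

*Proof of point 2.* Let $y\in\mathbb S^2\setminus D$. For large $j$, we have $y\in K_j$, so $y$ lies below no corner of family $j$. It remains to show that, for each $j\ge1$, it lies below only finitely many corners of family $j$.

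Otherwise, there are $x_i\in M$ with $\varepsilon(x_i)\to0$ and $y\le x_i+2\varepsilon(x_i)\mathbf 1$. Since $y\notin D$, we do not have $y\le x_i$. After extracting a subsequence, and exchanging the coordinates if necessary,
$$x_i^{(2)}<y^{(2)}\le x_i^{(2)}+2\varepsilon(x_i),$$
and $x_i^{(2)}$ increases strictly to $y^{(2)}$.

By definition of $M$, the sequence $x_i^{(1)}$ is then nonincreasing. So $x_i$ converges to a point $x_\infty$, and $\varepsilon(x_i)\to0$ forces $x_\infty\in K_j$. But $x_\infty\le x_i+2\varepsilon(x_i)\mathbf 1$, so this corner belongs to $K_j$, a contradiction. ∎
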